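# Event-Triggered Polynomial Control of Controllable, Non-Schur Linear Systems: Least Ultimate Bound and Asymptotically Least Degree for Long Inter-Event Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the guaranteed inter-event times of event-triggered polynomial control can be, and which ultimate bound can accompany them. The plant is a controllable discrete-time linear system with spectral radius at least one and bounded disturbances. Given a quadratic control Lyapunov function $V$ with contraction factor $\alpha$, we prescribe a decay factor $\beta\in(\alpha,1)$. For all sufficiently large $M$, we design a controller with inputs of degree
$$\frac{1-\sqrt\beta}{1+\sqrt\beta}\,M+O(\sqrt M)$$
whose inter-event times are at least $M$. Its ultimate bound on $V$ is exactly the least that any deterministic causal scheme with these inter-event times can guarantee. The leading constant in the degree is optimal. The order $\sqrt M$ of the correction is also optimal if the plant has more eigenvalues of modulus above $\sqrt\beta$ than independent inputs.

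## I. INTRODUCTION

Event-triggered control saves network resources by communicating only when the state calls for it. In event-triggered parameterized control (ETPC), a packet carries the coefficients of an input signal in a fixed basis, usually a polynomial one. The actuator evaluates this signal until the next packet arrives. Rajan, Parmeshwar and Tallapragada [1] choose the coefficients through a convex program with control Lyapunov function constraints over $M$ steps. Their main theorem asserts ultimate boundedness and inter-event times of at least $M$. It presupposes that the program is feasible, which is established in general only for $M=1$, and it does not address whether the ultimate bound is the best possible. This paper resolves both questions for large $M$.

### A. Literature Review

ETPC was introduced for linear systems in [2] and extended to perturbed nonlinear systems in [3]. Simulations in [1], [3] show inter-event times increasing with the polynomial degree, but no law for this dependence is proved there. Steering by polynomial inputs, without constraints along the way, is classical [4]. Event-triggered dead-beat control [5] transmits input samples instead of coefficients.

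Our design retains the cost and the triggering threshold of [1], and uses the constraint tightening of robust predictive control [6], [7]. Antunes and Hespanha [8] use a disturbance that reacts to the scheduler to prove a limitation on the $\ell_2$ gain. We use a simple adversary of this kind for the ultimate bound.

The two scales in our degree formula have precedents in approximation theory. The scale $\sqrt M$ governs polynomials bounded on $M$ equally spaced points [9]. The ratio $(1+\sqrt\beta)/(1-\sqrt\beta)$ locates the edge of the Meixner ensemble [10], and a related threshold occurs in weighted approximation on a disc [11]. Markov–Bernstein inequalities for the untruncated Meixner weight appear in [12].

The difference operator in Section IV-B belongs to the known family of Heun operators from time and band limiting [13], [14]. That such operators can preserve polynomials of bounded degree is noted in [15]. Our analysis rests on a two-sided estimate of the eigenvalue at which this invariant subspace ends.

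### B. Contributions

We strengthen [1, Theorem 8] in the following ways.

- For any basis for which the program of [1] is feasible, we obtain an ultimate bound within a factor of the optimum that does not depend on $M$. The argument of [1] needs a correction, after which it loses a factor of at least $\beta^{-M}$ in $V$.
- For controllable plants with spectral radius at least one and all large $M$, we replace the feasibility hypothesis by a condition on the polynomial degree. Under it we attain the optimal ultimate bound exactly.
- We prove a converse for the degree that covers every deterministic triggering rule and choice of coefficients. It matches the leading constant. Under an eigenvalue count it also matches the order of the second term.
- Suppose that no decay factor is prescribed and that such a plant has more eigenvalues outside the closed unit disc than independent inputs. Then the longest guaranteed inter-event time with degree $p$ and an invariant sublevel set of $V$ is $\Theta(p^2)$.

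### C. Notation

We write $[a,b]_{\mathbb Z}$ for the integers in $[a,b]$, $\mathbb N_0$ for the non-negative integers, and $\rho(A)$ for the spectral radius. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $P\succ0$, $\|x\|_P:=\sqrt{x^\top Px}$. Matrix norms are the induced ones. For a sequence $f$, $\Delta f(\tau):=f(\tau+1)-f(\tau)$.

## II. PROBLEM SETUP

This section describes the plant, the class of schemes that we compare, and the specification.

### System Dynamics and Control Law

The plant is
$$x(t+1)=Ax(t)+Bu(t)+d(t),\qquad t\in\mathbb N_0,\tag{1}$$
with $x,d\in\mathbb R^n$ and $u\in\mathbb R^m$. We fix $V(x):=x^\top Px$ with $P\succ0$. The following holds throughout.

**(A1)** The disturbance is any sequence with $\|d(t)\|\le D$, where $D>0$ is known.

Given scalar functions $\phi_0,\dots,\phi_p$ on $\mathbb N_0$, let $\mathbb P(\tau):=I_m\otimes[\phi_0(\tau)\ \cdots\ \phi_p(\tau)]$. Between the events $0=t_0<t_1<\cdots$, the actuator applies
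$$u(t_k+\tau)=\mathbb P(\tau)\mathbf a(k),\qquad 0\le\tau<t_{k+1}-t_k.\tag{2}$$
If $t_k$ is the last event, then $t_{k+1}:=\infty$.

A *scheme* is any deterministic rule that uses $x(0),\dots,x(t)$ to decide whether $t$ is an event and, if so, which coefficients to send. It has *degree $p$* if $\phi_j(\tau)=\tau^j$ for $j\in[0,p]_{\mathbb Z}$.

The main result also uses the next assumption.

**(A2)** The pair $(A,B)$ is controllable and $\rho(A)\ge1$. For some $K$ and $\alpha\in(0,1)$, the matrix $A_K:=A+BK$ satisfies $A_K^\top PA_K\preceq\alpha P$.

Apart from $\rho(A)\ge1$, these are the plant assumptions of [1, Remark 5]. If $\rho(A)<1$, the zero input already gives ultimate boundedness.

### Objective

Let $M\ge1$ be an integer, and let $\beta\in(0,1)$, $\epsilon>0$ and $L\ge1$. We require that, for all initial states and disturbances,
$$t_{k+1}-t_k\ge M\quad\forall k,\qquad V(x(t))\le\max\{\epsilon^2,\,L^2\beta^tV(x(0))\}\quad\forall t.\tag{3}$$
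The aim is to make both $\epsilon$ and the degree as small as possible. Our design has $L=1$, while the converse allows any fixed overshoot $L$. We always write
$$r:=\sqrt\beta,\qquad \nu:=\frac{1-r}{1+r}.$$

## III. DESIGN OF EVENT-TRIGGERED CONTROLLER

We change two components of the controller in [1], namely the constraints and the predictor.

### A. Design of Parameterized Control Law

The largest effect of a unit disturbance over $\tau$ steps is
$$\gamma_\tau:=\max_{\|d_j\|\le1}\Big\|\sum_{j=0}^{\tau-1}A^jd_j\Big\|_P=\max_{v^\top P^{-1}v=1}\ \sum_{j=0}^{\tau-1}\|(A^\top)^jv\|.\tag{4}$$
The second expression follows by writing $\|\cdot\|_P$ through its dual norm and exchanging the maxima.

Fix $N\ge M$ and $R\succeq0$. At $t_k$ the controller solves
$$\begin{aligned}
\mathbf a(k)\in\arg\min_a\ &\sum_{\tau=0}^N\big[V(\hat x(\tau))+a^\top\mathbb P(\tau)^\top R\,\mathbb P(\tau)a\big]\\
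\text{s.t. }\ &\hat x(\tau+1)=A\hat x(\tau)+B\mathbb P(\tau)a,\quad \hat x(0)=x(t_k),\\
&\|\hat x(\tau)\|_P\le\max\{\epsilon,r^\tau\|x(t_k)\|_P\}-D\gamma_\tau,\quad\tau\in[1,M]_{\mathbb Z}.
\end{aligned}\tag{5}$$
We call $\hat x$ the *nominal trajectory*. Problem (5) is a convex quadratically constrained program of the same size as the one in [1]. When it is feasible, the minimum is attained. Indeed, the problem depends on $a$ only through the affine image $(\hat x(\tau),R^{1/2}\mathbb P(\tau)a)_{\tau\le N}$, in which the cost is coercive.

**Proposition 1.** *(Feasibility for an arbitrary basis).* Let $\theta_1,\dots,\theta_M\in[0,1)$. Suppose that from each $x$ some nominal trajectory satisfies $\|\hat x(\tau)\|_P\le\theta_\tau r^\tau\|x\|_P$ for $\tau\in[1,M]_{\mathbb Z}$. Then (5) is feasible at every state if
$$\epsilon\ge D\max_{\tau\in[1,M]_{\mathbb Z}}\frac{\gamma_\tau}{1-\theta_\tau}.$$

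*Proof.* With $h:=\max\{\epsilon,r^\tau\|x\|_P\}$, we have $\|\hat x(\tau)\|_P+D\gamma_\tau\le\theta_\tau h+(1-\theta_\tau)\epsilon\le h$. ∎

**Remark 2.** The program in [1] imposes $V(\hat x(\tau))\le\alpha^\tau V(\hat x(0))$ with $\alpha<\beta$. If it is feasible at every state, Proposition 1 applies with $\theta_\tau=(\alpha/\beta)^{\tau/2}$. In particular, $\epsilon=D\gamma_M/(1-\sqrt{\alpha/\beta})$ is admissible.

The proof of [1, Lemma 7] bounds the accumulated disturbance by $D\|\sum_jA^j\|$. This fails for time-varying disturbances, as Example 1 shows, and is repaired by using $D\sum_j\|A^j\|$. The repaired condition [1, (9)] implies $\alpha^{\tau/2}+D\gamma_\tau/\epsilon\le r^\tau$, that is,
$$\epsilon\ge r^{-\tau}\,\frac{D\gamma_\tau}{1-\theta_\tau},\qquad\tau\in[1,M]_{\mathbb Z}.$$
Thus Proposition 1 admits every $\epsilon$ that the repaired theorem admits, and the latter always requires $\epsilon^2\ge\beta^{-M}D^2\gamma_M^2$. •

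### B. Design of Event-Triggering Rule

We use the exact worst-case predictor
$$\bar V(t+1|t_k):=\max_{\|d\|\le D}V\big(Ax(t)+B\mathbb P(t-t_k)\mathbf a(k)+d\big),$$
whose evaluation is a standard trust-region subproblem. The events are
$$t_{k+1}=\min\big\{t>t_k:\ \bar V(t+1|t_k)>\max\{\epsilon^2,\beta^{t-t_k+1}V(x(t_k))\}\big\}.\tag{6}$$
Let $\mathscr S$ denote the closed loop system (1), (2), (5), (6).

**Lemma 3.** If (5) is feasible at $t_k$, then
$$\bar V(t_k+\tau|t_k)\le\max\{\epsilon^2,\beta^\tau V(x(t_k))\},\qquad\tau\in[1,M]_{\mathbb Z}.$$

*Proof.* We use induction on $\tau$. The claim for smaller values and (6) exclude events in $[t_k+1,t_k+\tau-1]_{\mathbb Z}$. Each vector at which the predictor evaluates $V$ is then $\hat x(\tau)+\sum_{j<\tau}A^jd_j$ with $\|d_j\|\le D$. By (4) and (5), its $P$-norm is at most $\max\{\epsilon,r^\tau\|x(t_k)\|_P\}$. ∎

## IV. ANALYSIS OF THE EVENT-TRIGGERED CONTROLLER

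We first reduce the closed loop guarantees to feasibility. We then study polynomials under a geometric envelope, transfer the findings to nominal trajectories, and prove the main theorem.

### A. Closed Loop Behavior and Disturbance Growth

**Lemma 4.** If (5) is feasible at every state, then $\mathscr S$ has inter-event times of at least $M$, and
$$V(x(t))\le\max\{\epsilon^2,\beta^{t-t_k}V(x(t_k))\},\qquad\forall k,\ \forall t\ge t_k.\tag{7}$$

*Proof.* The first claim follows from Lemma 3 and (6). For $t_k\le t<t_{k+1}$,
$$V(x(t+1))\le\bar V(t+1|t_k)\le\max\{\epsilon^2,\beta^{t-t_k+1}V(x(t_k))\}.$$
The second inequality is Lemma 3 when $t=t_k$, and follows from (6) otherwise. This proves (7) up to and including $t_{k+1}$. Composing these bounds over successive intervals proves it for all $t\ge t_k$. ∎

Inequality (7) gives the invariance, finite-time entry and global uniform ultimate boundedness asserted in [1, Theorem 8], with ultimate bound $\epsilon^2$ on $V$.

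The next lemma measures the room that the choice $\epsilon=D\gamma_M$ leaves for the nominal trajectory.

**Lemma 5.** If $\rho(A)\ge1$, then $\gamma_\tau$ is non-decreasing and unbounded. Moreover, there are $c_0>0$ and $\tau_0\ge1$ such that
$$1-\gamma_\tau/\gamma_M\ge c_0(1-\tau/M)\qquad\text{whenever }\tau_0\le\tau\le M.$$

*Proof.* Monotonicity is clear from (4). Let $\rho:=\rho(A)$, and let $k+1$ be the largest size of a Jordan block whose eigenvalue has modulus $\rho$. Put $\omega_j:=\rho^j(j+1)^k$ and $\Omega_\tau:=\sum_{j<\tau}\omega_j$, so that $\Omega_\tau\to\infty$. The Jordan form gives
$$(A^\top)^j/\omega_j=\sum_{|\mu|=\rho}(\mu/\rho)^jT_\mu+o(1).$$
Here $T_\mu$ maps into the generalized eigenspace of the eigenvalue $\mu$, and not all $T_\mu$ vanish.

These eigenspaces are independent. Hence, with $\ell(v):=\sum_\mu\|T_\mu v\|$, there are $c_1,c_2>0$ such that
$$c_1\ell(v)-o(1)\le\|(A^\top)^jv\|/\omega_j\le c_2\ell(v)+o(1)$$
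uniformly on the ellipsoid $v^\top P^{-1}v=1$. Let $v_\tau$ be a maximizer in (4), and let $\ell_*>0$ be the maximum of $\ell$ on this ellipsoid. Summation gives
$$c_1\ell_*-o(1)\le\gamma_\tau/\Omega_\tau\le c_2\ell(v_\tau)+o(1).$$

So $\gamma_\tau\to\infty$. For large $\tau$, also $\gamma_\tau\le c_3\Omega_\tau$ and $\ell(v_\tau)$ is bounded away from zero. Therefore
$$\gamma_{\tau+1}-\gamma_\tau\ge\|(A^\top)^\tau v_\tau\|\ge c_4\omega_\tau$$
for large $\tau$, with $c_4>0$. Since $\omega_j$ is non-decreasing,
$$\gamma_M-\gamma_\tau\ge c_4(\Omega_M-\Omega_\tau)\ge c_4(1-\tau/M)\Omega_M\ge(c_4/c_3)(1-\tau/M)\gamma_M.\qquad∎$$

### B. Polynomials under a Geometric Envelope

Identify $\mathbb R^M$ with the sequences on $[0,M-1]_{\mathbb Z}$, and define
$$\mathcal F_p:=\{\tau\mapsto r^{-\tau}q(\tau):\ q\text{ a real polynomial},\ \deg q\le p\}\subseteq\mathbb R^M,\qquad g:=p+1-\nu M.$$
For $0\le p<M$, put $\chi:=1/r-r$ and $s:=\tau+\frac12$, and let
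$$b_\tau:=(\tau+1)(M-1-\tau),\qquad W(\tau):=\chi s(g+\nu s).$$
For a sequence $f$ on $\mathbb Z$, define
$$(Jf)(\tau):=b_\tau[f(\tau)-f(\tau+1)]+b_{\tau-1}[f(\tau)-f(\tau-1)]-W(\tau)f(\tau).\tag{8}$$

As $b_{-1}=b_{M-1}=0$, the operator acts separately on $[0,M-1]_{\mathbb Z}$ and on the negative integers. On either set, summation by parts gives
$$\sum_\tau\varphi\,Jf=\sum_\tau b_\tau\,\Delta\varphi\,\Delta f-\sum_\tau W\varphi f.\tag{9}$$
On the negative integers we use (9) only for exponentially decaying sequences. There $b_\tau\le0$.

On $[0,M-1]_{\mathbb Z}$ we have $|g+\nu s|\le M$, so
$$0\le b_\tau\le M(\tau+1),\qquad|W(\tau)|\le M(\tau+1)/r.\tag{10}$$
On $\mathbb R^M$, $J$ is a symmetric tridiagonal matrix with negative off-diagonal entries. We use the classical oscillation theorem for such matrices [16, Ch. II]. It states that the eigenvalues are simple, and that the eigenvector of the $j$th smallest eigenvalue has exactly $j-1$ sign changes.

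**Lemma 6.** Let $0\le p<M$. The space $\mathcal F_p$ is spanned by the eigenvectors of the $p+1$ smallest eigenvalues of $J$ on $\mathbb R^M$. The largest of these eigenvalues, $E$, satisfies the following.

- $E\le\max\{g,0\}^2/r$.
- If $g\ge16\sqrt M$, then $E\ge g^2/2$.

*Proof.* *Invariance.* Up to additive constants, $b_\tau=-s^2+(M-1)s$ and $b_{\tau-1}=-s^2+(M+1)s$. For $f=r^{-\tau}s^k$,
$$r^\tau Jf=b_\tau[s^k-(s+1)^k/r]+b_{\tau-1}[s^k-r(s-1)^k]-\chi(g+\nu s)s^{k+1}.$$
The coefficient of $s^{k+2}$ is $r+1/r-2-\chi\nu=0$. The coefficient of $s^{k+1}$ is
$$(M-1)(1-1/r)+(M+1)(1-r)+k\chi-\chi g=\chi(k-p).$$
Hence $J$ preserves the functions $r^{-\tau}q(\tau)$ with $\deg q\le p$, on all of $\mathbb Z$.

It follows that $\mathcal F_p$ is spanned by $p+1$ eigenvectors. Each has at most $p$ sign changes, so they belong to the $p+1$ smallest eigenvalues.

Let $f=r^{-\tau}q$ be the eigenvector of $E$. The equation $r^\tau Jf=Eq$ relates polynomials of degree at most $p$ and holds at $M>p$ points. It therefore holds on $\mathbb Z$. Since $f$ has $p$ sign changes, all zeros of $q$ lie in $(0,M-1)$. We may thus take $f>0$ on the negative integers, where it also decays exponentially. All sums in the rest of this proof run over the negative integers.

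*Upper bound.* By (9) and $b_\tau\le0$, we have $E\le\sup_{\tau<0}(-W(\tau))$. For $s<0$, $-W=\chi|s|(g-\nu|s|)$, which is negative if $g\le0$. If $g>0$, put $\ell:=g/(2\nu)$. Then
$$-W=E_0\Big[1-\frac{(s+\ell)^2}{\ell^2}\Big],\qquad E_0:=\frac{\chi g^2}{4\nu}=\frac{(1+r)^2}{4r}\,g^2\in[g^2,g^2/r].$$
This proves the first bound.

*Lower bound.* For finitely supported $\varphi$, the arithmetic–geometric mean inequality gives Picone's inequality $\Delta f\,\Delta(\varphi^2/f)\le(\Delta\varphi)^2$ at $\tau\le-2$. Apply (9) with $\varphi^2/f$ in place of $\varphi$. Since $b_\tau\le0$,
$$E\sum\varphi^2\ge-\sum|b_\tau|(\Delta\varphi)^2-\sum W\varphi^2.$$

Let $g\ge16\sqrt M$. Then $\ell\ge8$ and $h:=\lfloor\ell/2\rfloor\ge3\ell/8$. Choose an integer $\tau_c\in[-\ell-1,-\ell]$ and set
$$\varphi(\tau):=\max\{h-|\tau-\tau_c|,0\}.$$
On the support of $\varphi$ we have $|s+\ell|\le\ell/2$, so $-W\ge3g^2/4$. There are $2h$ non-zero differences $\Delta\varphi(\tau)$, each of modulus one. At each of them $|\tau+1|\le2\ell$, so $|b_\tau|\le2\ell(M+2\ell)$. Finally, $\sum\varphi^2=h(2h^2+1)/3\ge2h^3/3$. Hence
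$$E\ge\frac34g^2-\frac{6\ell(M+2\ell)}{h^2}\ge\frac34g^2-\frac{256}3\cdot\frac{\nu M+g}{g}.$$
As $\nu M+g=p+1\le M\le g^2/256$, the subtracted term is at most $g/3\le g^2/4$. ∎

The lower bound on $E$ shows that a degree slightly above $\nu M$ suffices to approximate decaying sequences.

**Lemma 7.** If $g\ge16\sqrt M$, then for each $v\in\mathbb R^M$ there is $f\in\mathcal F_p$ with
$$\|v-f\|\le\frac{10M}{rg^2}\sum_{\tau=0}^{M-1}(\tau+1)|v(\tau)|.$$

*Proof.* If $p\ge M$, take $f=v$. Otherwise let $f$ be the orthogonal projection of $v$ onto $\mathcal F_p$. Lemma 6 gives $\|Jv\|\ge\|J(v-f)\|\ge\frac12g^2\|v-f\|$. By (8) and (10), column $\tau$ of $J$ has norm at most $5M(\tau+1)/r$. ∎

The upper bound on $E$ shows that, at a slightly lower degree, bounded elements of $\mathcal F_p$ have almost no freedom near $\tau=0$.

**Lemma 8.** Fix $r_0\in(0,1)$. Consider a sequence of triples $(M,r,p)$ with $M\to\infty$ and $r\in[r_0,1)$, and put
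$$\zeta:=\limsup\frac{p-\nu M}{\sqrt M}.$$
Let $f_M\in\mathcal F_p$ be uniformly bounded and converge pointwise to $f_\infty$ on $\mathbb N_0$.

- If $\zeta<0$, then $f_\infty=0$.
- If $\zeta\le0$, then $f_\infty$ is constant.

*Proof.* We may assume $|f_M|\le1$. We first localize $f_M$ with a Jackson kernel. Fix $\eta\in(0,1]$, put $k:=\lceil\eta\sqrt M\rceil$, and let
$$w(\tau):=\Big(\frac{\sin k\vartheta}{k\sin\vartheta}\Big)^8,\qquad\tau=M\sin^2\vartheta.$$
This is a polynomial in $\tau$ of degree $4(k-1)\le4\eta\sqrt M$. On $[0,M]$ it satisfies $0\le w(\tau)\le\min\{1,(\eta^2\tau)^{-4}\}$.

The sequence $\psi:=wf_M$ obeys the same bound in modulus, and so $\|\psi\|^2\le3/\eta^2$. It converges pointwise to
$$\psi_\eta(\tau):=\Big(\frac{\sin\eta\sqrt\tau}{\eta\sqrt\tau}\Big)^8f_\infty(\tau),$$
where the factor equals one at $\tau=0$. Also, $\psi_\eta\to f_\infty$ pointwise as $\eta\to0$.

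*First statement.* Take $5\eta<-\zeta$. For large $M$, $\psi\in\mathcal F_{p'}$ with $p':=\lfloor\nu M\rfloor-1$. Define $g$, $W$ and $J$ using $p'$, so that $g\le0$. Lemma 6 gives $\langle\psi,J\psi\rangle\le0$. By (9),
$$\sum_{\tau=0}^{M-2}b_\tau(\Delta\psi(\tau))^2\le\sum_{\tau=0}^{M-1}W\psi^2\le\frac1{r_0}\sum_{\tau=0}^{M-1}(\tau+1)^2\psi^2.$$
The right side is bounded in $M$, whereas $b_\tau\to\infty$ for each fixed $\tau$. Hence $\psi_\eta$ is constant. Since it decays, it is zero. Now let $\eta\to0$.

*Second statement.* Put $p':=\lfloor\nu M+5\eta\sqrt M\rfloor-1$, and define $g$, $W$ and $J$ using this $p'$. For large $M$ we have $p'<M$, $\psi\in\mathcal F_{p'}$ and $0<g\le5\eta\sqrt M$. Set
$$\kappa:=25\eta^2/r_0,\qquad H:=\kappa I-J/M.$$
By Lemma 6, $H$ preserves $\mathcal F_{p'}$ and is positive semi-definite on it. By (9), every $\varphi\in\mathbb R^M$ satisfies
$$\langle\varphi,H\varphi\rangle\le\kappa\|\varphi\|^2+\frac1M\sum W\varphi^2\le\kappa\|\varphi\|^2+\frac6{r_0\sqrt M}\sum(\tau+1)^2\varphi^2.\tag{11}$$

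By (10), both $|\psi(\tau)|$ and $|(H\psi)(\tau)|$ are at most $c_\eta(\tau+1)^{-3}$, with $c_\eta$ independent of $M$. Write $\mu_j:=\langle\psi,H^j\psi\rangle\ge0$. Then $\mu_0$ and $\mu_2$ are bounded. Applying (11) to $\psi$ and to $H\psi$ gives
$$\mu_1\le\kappa\mu_0+o(1),\qquad\mu_3\le\kappa\mu_2+o(1).$$
The Cauchy–Schwarz inequality for the form $\langle\cdot,H\cdot\rangle$ on $\mathcal F_{p'}$ yields
$$\mu_2^2\le\mu_1\mu_3\le\kappa^2\mu_0\mu_2+o(1).$$
Thus $\limsup\|H\psi\|^2\le3\kappa^2/\eta^2$, and
$$\limsup\|J\psi\|/M\le2\sqrt3\,\kappa/\eta\le87\eta/r_0.$$

For fixed $\tau$, $b_\tau/M\to\tau+1$ and $W(\tau)/M\to0$. Therefore
$$|(\tau+1)\Delta\psi_\eta(\tau)-\tau\Delta\psi_\eta(\tau-1)|\le87\eta/r_0,$$
where the second term is absent at $\tau=0$. Letting $\eta\to0$ and using induction on $\tau$ gives $\Delta f_\infty=0$. ∎

### C. Nominal Trajectories with Polynomial Inputs

Approximating a stabilizing input is not enough, because the open loop amplifies the error. We therefore approximate a flat output and derive both the state and the input from it.

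**Lemma 9.** Let (A2) hold. Fix $\beta_0\in(\alpha,1)$ and $\delta\in(0,1)$, and put $\lambda:=\sqrt{\alpha/\beta_0}$. There are $C$ and $M_1$ with the following property. If $\beta\in[\beta_0,1)$, $M\ge M_1$ and $p\ge\nu M+C\sqrt M$, then from each $x$ some polynomial input of degree at most $p$ gives
$$\|\hat x(\tau)\|_P\le\Big(1-\frac\tau M\Big)\frac{\lambda^\tau+\delta}{1-\delta}\,r^\tau\|x\|_P,\qquad\tau\in[1,M]_{\mathbb Z}.$$

*Proof.* By Brunovský's theorem [17], a change of state coordinates, a state feedback and a choice of $\operatorname{rank}B$ independent input directions turn the nominal plant into $\operatorname{rank}B$ shift registers of length at most $n$. Let $y=Zx$ collect their output cells. The register contents and the register inputs are forward shifts of $y$. Hence there are constant matrices $X_j,U_j$ such that, for any sequence $y$,
$$\hat x(\tau)=\sum_{j=0}^{n-1}X_jy(\tau+j),\qquad u(\tau)=\sum_{j=0}^nU_jy(\tau+j)\tag{12}$$
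solve the nominal dynamics. Every disturbance-free state trajectory arises in this way with $y=Z\hat x$. In particular, $\sum_{j<n}X_jZA_K^j=I$.

Below, $c$ denotes constants that do not depend on $C,M,p,\beta$ or $\tau$. Since $\|A_K^\tau\|_P\le\lambda^\tau r^\tau$, each entry $v$ of $r^{-\tau}ZA_K^\tau$ satisfies $\sum(\tau+1)|v(\tau)|\le c$.

Take $C\ge n+16$ and apply Lemma 7 entrywise with degree $p-n$, for which $g\ge(C-n)\sqrt M$. We obtain a matrix polynomial $Y$ of degree at most $p-n$ with
$$\|Y(\tau)-ZA_K^\tau\|\le c(C-n)^{-2}r^\tau,\qquad\tau\in[0,M-1]_{\mathbb Z}.\tag{13}$$

Define
$$\pi(\tau):=\prod_{i=0}^{n-1}\Big(1-\frac\tau{M+i}\Big).$$
On $[0,M]$, $\pi$ is non-increasing, is $(n/M)$-Lipschitz, and lies between $0$ and $1-\tau/M$. It vanishes on $[M,M+n-1]_{\mathbb Z}$.

Substitute $\pi Y$ for $y$ in (12), and call the resulting matrix polynomials $X(\tau)$ and $U(\tau)$. Then $\deg U\le p$ and $X(M)=0$. For $\tau\in[0,M-1]_{\mathbb Z}$,
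$$\begin{aligned}
X(\tau)-\pi(\tau)A_K^\tau={}&\sum_{j<n}\pi(\tau+j)X_j\big[Y(\tau+j)-ZA_K^{\tau+j}\big]\\
&+\sum_{j<n}[\pi(\tau+j)-\pi(\tau)]X_jZA_K^{\tau+j}.
\end{aligned}$$

In the first sum, the terms with $\tau+j\ge M$ vanish. By (13), its norm is at most $c(C-n)^{-2}(1-\tau/M)r^\tau$.

The second sum has norm at most $c\lambda^\tau r^\tau/M$. We have $1\le(\tau+1)(1-\tau/M)$, and $(\tau+1)\lambda^\tau$ is bounded. So this norm is at most $cM^{-1}(1-\tau/M)r^\tau$.

For large $C$ and $M_1$ we conclude that
$$\|X(\tau)-\pi(\tau)A_K^\tau\|_P\le\delta(1-\tau/M)r^\tau,\qquad\tau\in[0,M]_{\mathbb Z}.$$
At $\tau=0$ this shows that $X(0)$ is invertible and $\|X(0)^{-1}\|_P\le1/(1-\delta)$. The input $U(\tau)X(0)^{-1}x$ produces $\hat x(\tau)=X(\tau)X(0)^{-1}x$, which satisfies the claim. ∎

For $\beta_1\in(0,1]$, let $n_+(\beta_1)$ be the number of eigenvalues of $A$ with modulus greater than $\sqrt{\beta_1}$, counted with algebraic multiplicity.

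**Lemma 10.** Fix $L\ge1$ and $0<\beta_0\le\beta_1\le1$. Consider a sequence of triples $(M,\beta,p)$ with $M\to\infty$, $\beta\in[\beta_0,\beta_1]$ and $\beta<1$. Suppose that, for each triple and each $x$, some polynomial input of degree at most $p$ gives a nominal trajectory from $x$ with
$$\|\hat x(\tau)\|_P\le Lr^\tau\|x\|_P,\qquad\tau\in[0,M]_{\mathbb Z}.\tag{14}$$
Let $\zeta$ be as in Lemma 8. If $\zeta<0$, then $n_+(\beta_1)=0$. If $\zeta\le0$, then $n_+(\beta_1)\le\operatorname{rank}B$.

*Proof.* Let $\zeta\le0$, and pass to a subsequence on which $r\to r_\infty\le\sqrt{\beta_1}$. Now fix $x$ and put $z(\tau):=r^{-\tau}\hat x(\tau)$. The sequence
$$r^{-\tau}Bu(\tau)=rz(\tau+1)-Az(\tau),\qquad\tau\in[0,M-1]_{\mathbb Z},$$
has its components in $\mathcal F_p$. By (14), it and $z$ are uniformly bounded.

Pass to a further subsequence on which $z$ converges pointwise. By Lemma 8, the limit $z_\infty$ is a bounded solution of
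$$r_\infty z_\infty(\tau+1)=Az_\infty(\tau)+y,\qquad z_\infty(0)=x,$$
for a constant vector $y\in\operatorname{range}B$. If $\zeta<0$, then $y=0$.

Let $\Pi$ be the spectral projection for the eigenvalues counted by $n_+(\beta_1)$, and let $A_+$ be the restriction of $A$ to its range. The sequence
$$\xi(\tau):=\Pi z_\infty(\tau)-(r_\infty I-A_+)^{-1}\Pi y$$
is bounded and satisfies $\xi(\tau+1)=(A_+/r_\infty)\xi(\tau)$. All eigenvalues of $A_+/r_\infty$ have modulus greater than one, so $\xi(0)=0$.

Thus $\Pi x=(r_\infty I-A_+)^{-1}\Pi y$. Since $x$ was arbitrary and $r_\infty$ does not depend on it, $\operatorname{rank}\Pi\le\operatorname{rank}B$. If $\zeta<0$, then $\Pi=0$. ∎

### D. Main Result

**Theorem 11.** *(Least ultimate bound and asymptotically least degree).* Let (A1) and (A2) hold, and fix $\beta_0\in(\alpha,1)$.

**(i)** There are $C$ and $M_0$, depending only on $A,B,P,K,\alpha,\beta_0$, such that the following holds for the polynomial basis. Suppose that
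$$\beta\in[\beta_0,1),\qquad M\ge M_0,\qquad p\ge\frac{1-\sqrt\beta}{1+\sqrt\beta}\,M+C\sqrt M,\qquad\epsilon=D\gamma_M.$$
Then (5) is feasible at every state, the inter-event times of $\mathscr S$ are at least $M$, and (7) holds. In particular, (3) holds with $L=1$, and $D^2\gamma_M^2$ is a global uniform ultimate bound on $V$.

**(ii)** For any $M\ge1$, basis, scheme and initial state, there is a disturbance under which one of the following occurs:

- $V(x(t))\ge D^2\gamma_M^2$ for infinitely many $t$;
- there are infinitely many events, and all but finitely many inter-event times are at most $M-1$.

Hence no scheme with inter-event times of at least $M$ has an ultimate bound on $V$ below $D^2\gamma_M^2$.

**(iii)** Fix $L\ge1$ and $\beta_1\in[\beta_0,1]$. Consider all schemes of degree $p$ that satisfy (3) for some $\epsilon$ and some $\beta\in[\beta_0,\beta_1]$ with $\beta<1$.

- If $n_+(\beta_1)\ge1$, then for each $\eta>0$ we have $p\ge\nu M-\eta\sqrt M$ for all large $M$.
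- If $n_+(\beta_1)>\operatorname{rank}B$, then there is $c>0$ such that $p\ge\nu M+c\sqrt M$ for all large $M$.

The constant $c$ and the thresholds on $M$ do not depend on the scheme, $\epsilon$ or $\beta$.

*Proof.* (i) Take $c_0,\tau_0$ from Lemma 5 and $\lambda$ from Lemma 9. Choose $\delta\in(0,1)$ so small that
$$\bar\theta:=\frac{\lambda+\delta}{1-\delta}<1,\qquad\frac{2\delta}{1-\delta}\le c_0.$$
Choose $\tau_1\ge\tau_0$ with $\lambda^{\tau_1}\le\delta$, and take $C,M_1$ from Lemma 9. Since $\gamma_M\to\infty$, there is $M_0\ge\max\{M_1,\tau_1\}$ such that $\gamma_{\tau_1}/\gamma_M\le1-\bar\theta$ for $M\ge M_0$.

By Lemma 9, Proposition 1 applies with
$$\theta_\tau:=\Big(1-\frac\tau M\Big)\frac{\lambda^\tau+\delta}{1-\delta}.$$
For $1\le\tau<\tau_1$, we have $\theta_\tau\le\bar\theta\le1-\gamma_\tau/\gamma_M$. For $\tau_1\le\tau\le M$, Lemma 5 gives $\theta_\tau\le c_0(1-\tau/M)\le1-\gamma_\tau/\gamma_M$.

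Thus $\gamma_\tau/(1-\theta_\tau)\le\gamma_M$ for every $\tau\in[1,M]_{\mathbb Z}$, and (5) is feasible with $\epsilon=D\gamma_M$. Lemma 4 gives the remaining claims.

(ii) Choose $d_0^*,\dots,d_{M-1}^*$ of norm at most $D$ such that $w:=\sum_jA^{M-1-j}d_j^*$ has $\|w\|_P=D\gamma_M$. We build the disturbance in rounds, the first of which starts at time $0$.

Suppose that a round starts at $t$, after the scheme has made its decision at $t$. Let $\bar x$ be the state at $t+M$ that the stored input would produce without disturbance. Choose the sign so that $\|\bar x\pm w\|_P\ge\|w\|_P$, and apply $d(t+j)=\pm d_j^*$.

If an event occurs in $[t+1,t+M-1]_{\mathbb Z}$, abandon the round and start a new one at the first such event. Otherwise the round is completed, $V(x(t+M))\ge D^2\gamma_M^2$, and the next round starts at $t+M$.

If infinitely many rounds are completed, the first alternative holds. If not, every sufficiently late round runs from one event to the next and lasts at most $M-1$ steps. This is the second alternative.

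(iii) Fix $x\ne0$. Run the scheme with $d=0$ from $hx$, where $h>0$ is so large that $Lr^Mh\|x\|_P\ge\epsilon$. By (3), the input on $[0,M-1]_{\mathbb Z}$ is a single polynomial. Dividing this input and the trajectory by $h$ gives (14).

If the first claim failed, there would be a sequence of such schemes with $M\to\infty$ and $\zeta\le-\eta$. If the second failed, there would be one with $\zeta\le0$. Each contradicts Lemma 10. ∎

**Corollary 12.** *(Longest guaranteed inter-event time).* Let (A1) and (A2) hold, and let $p\to\infty$.

- Fix $\beta\in(\alpha,1)$ and $L\ge1$. The largest $M$ for which a scheme of degree $p$ satisfies (3) for some $\epsilon$ is
$$\frac{1+\sqrt\beta}{1-\sqrt\beta}\,p+O(\sqrt p).$$
If $n_+(\beta)>\operatorname{rank}B$, the correction is negative and of exact order $\sqrt p$.
- Suppose that $n_+(1)>\operatorname{rank}B$. Require only that, for some $\epsilon>0$, trajectories starting in $\{V\le\epsilon^2\}$ stay there and all trajectories eventually remain there. Then the largest inter-event time that a scheme of degree $p$ can guarantee is $\Theta(p^2)$.

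*Proof.* For the first statement, take $\beta_0=\beta_1=\beta$. Since $\rho(A)\ge1$, we have $n_+(\beta)\ge1$. Now solve the inequalities of Theorem 11(i) and (iii) for $M$.

For the second, take $r=1-1/M$, so that $0<\nu M\le1$. For large $p$, Theorem 11(i) applies with $M=\lfloor(p-1)^2/C^2\rfloor$.

Conversely, let $\|x(0)\|_P=\epsilon$, $d=0$ and $M\ge2$. Invariance gives $\|x(\tau)\|_P\le\epsilon\le4r^\tau\|x(0)\|_P$ for $\tau\le M$. By scaling, (14) holds with $L=4$. Lemma 10 with $\beta_1=1$ then gives $p\ge c\sqrt M$ for some $c>0$ and all large $M$. ∎

**Remark 13.** The growth of $p$ with $M$ is a property of the polynomial basis. With unit pulses at $0,\dots,p$ as the basis, as in [5], a fixed $p$ gives the conclusion of Theorem 11(i). To see this, take $Y(\tau)=ZA_K^\tau$ for $\tau\le p$, and zero afterwards, in the proof of Lemma 9. Then (13) holds with $\lambda^p$ in place of $(C-n)^{-2}$, and $U(\tau)=0$ for $\tau>p$. •

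**Remark 14.** The numbers $\gamma_\tau$ are computed offline, but the maximization in (4) is not concave. Proposition 1 and Lemmas 3 and 4 remain valid if the $\gamma_\tau$ are replaced throughout by upper bounds, such as $\sum_{j<\tau}\|P^{1/2}A^j\|$. Exact optimality in Theorem 11 uses the exact values. •

## V. NUMERICAL EXAMPLES

The following values come from direct calculation rather than simulation.

**Example 1:** Let $A=-2$, $B=P=1$, $p=2$, $M=N=3$, $\alpha=0.01$ and $\beta=0.81$. The formula in [1, Lemma 7] gives
$$\bar\sigma=\min\{0.8,\ 0.8/3,\ 0.728/3\}>0.2.$$
So [1, Theorem 8], as stated, permits $\epsilon=5D$.

From $x(0)=0$, the program of [1] returns the zero input. The disturbance $d(0)=D$, $d(1)=-D$ gives $x(2)=-3D$. The predictor at $t=2$ then equals $49D^2>\epsilon^2$, so $t_1=2<M$. The correction in Remark 2 is therefore necessary.

Here $\gamma_3=7$. A quadratic polynomial interpolates the dead-beat input $(2x,0,0)$, so Proposition 1 applies with $\theta_\tau=0$. Thus $\mathscr S$ guarantees $M=3$ with $\epsilon=7D$, which is optimal by Theorem 11(ii).

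**Example 2:** The example of [1] has
$$A=\begin{bmatrix}0.7&-0.1&-0.1\\0&0.8&-0.4\\0&0&1.2\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad K=\begin{bmatrix}0&0&-0.3\end{bmatrix},$$
with $A_K^\top PA_K-P=-0.01I$, $D=0.01$, $\alpha=0.952$ and $\beta=0.99$. For $p=3$, the parameters chosen there certify $M=2$ and $\epsilon^2=1$.

A cubic interpolates $KA_K^\tau x$ at $\tau=0,\dots,3$. So Proposition 1 applies with $M=4$ and $\theta_\tau=(\alpha/\beta)^{\tau/2}$. The bounds $\|P^{1/2}\|<0.46$ and $\|A\|<1.43$ give $\gamma_\tau/(1-\theta_\tau)<46$ for $\tau\le4$. With the same packets, $\mathscr S$ therefore certifies $M=4$ and $\epsilon^2=0.46^2<0.22$.

For large $M$, the least achievable $\epsilon$ for this plant is $D\gamma_M=\Theta(1.2^M)$. The longest guaranteed inter-event time is $p/\nu+O(\sqrt p)$, with $1/\nu\approx398$. This asymptotic slope is not a prediction for small $p$.

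## VI. CONCLUSION

We studied event-triggered polynomial control of controllable plants with spectral radius at least one, a quadratic control Lyapunov function, and a prescribed decay factor $\beta\in(\alpha,1)$. For all large $M$, inputs of degree $\nu M+O(\sqrt M)$ guarantee inter-event times of at least $M$ together with the least possible ultimate bound $D^2\gamma_M^2$. No deterministic scheme improves the constant $\nu=(1-\sqrt\beta)/(1+\sqrt\beta)$. A correction of order $\sqrt M$ is necessary when more than $\operatorname{rank}B$ eigenvalues have modulus above $\sqrt\beta$. We have not determined the coefficient of this correction, nor the least ultimate bound for small $M$ in general.
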